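# LOST SALES AND EARLY REPLENISHMENT FOR RESTLESS BANDITS WHOSE RESOURCE IS THE STOCK

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the inventory restless bandits of Glazebrook, Hodge and Kirkbride, each of $J$ locations is either refilled completely or left alone each day. We ask how many sales must be lost when the scarce resource is the stock itself and the daily supply, which cannot be stored centrally, exceeds mean demand by only $\theta$ units. We assume finitely many types of location, each with demand of support $\{0,\dots,d\}$, where $d$ is less than the location's capacity. For fixed $\theta$, the least lost sales rate of the whole network converges as $J\to\infty$ to the constant $\theta/(e^{2\theta\Delta/\sigma^2}-1)$. Here $\sigma^2$ is the demand variance per location and $\Delta$ is obtained from single-location problems. The exponent remains correct when $\theta\to\infty$ and $\theta=o(J)$. In contrast, once lost sales are costly enough, the greedy index heuristics lose at least order $\sqrt J$ sales per day whenever $\theta=O(\sqrt J)$. We also determine the optimal cost to within $o(\sqrt{\ell J})$ when order costs dominate backorder costs, a common net lost sales penalty $\ell=O(J)$ tends to infinity, and $\theta\sqrt{\ell/J}$ and $\ell/J$ converge.

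*Keywords:* Brownian control; heavy traffic; inventory management; Lagrangian relaxation; lost sales; restless bandit; Whittle index

2020 Mathematics Subject Classification: Primary 90C40; Secondary 90B05; 60K25

## 1. Introduction

Whittle [18] introduced restless bandits to model the sharing of a resource among projects which continue to evolve when neglected. By requiring the resource constraint to hold only on average, he obtained a Lagrangian relaxation and from it an index for each project state. Weber and Weiss [17] gave conditions for the resulting policy to be asymptotically optimal. Glazebrook, Hodge and Kirkbride [5] allowed the resource needed for activation to depend on the state. One of their applications, which develops that of Archibald *et al.* [2], is to a network of stock-holding locations. In their numerical study of it, the resource is the stock delivered.

Stock is an unusual resource. Unless sales are lost, postponing a delivery saves none of it, because the delivery is larger when it comes. For the same reason, an early delivery wastes none of it. This prompts a question. *If the supply only just covers mean demand, how many sales must a large network lose?*

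The daily demand at $J$ locations fluctuates by order $\sqrt J$. Supply cannot be held over, stock cannot be moved between locations, and deliveries cannot be split. One might therefore expect losses of order $\sqrt J$, and this is the upper bound which general theory provides (Zhang *et al.* [19]). Sharper bounds on the total gap to the relaxation are known under nondegeneracy and stability conditions. They are exponentially small for unit resource requirements (Gast *et al.* [4], Hong *et al.* [9]) and $O(1)$ for state-dependent ones (Hong *et al.* [10]). Stability fails here when supply equals mean demand, since a control which uses the whole supply and loses no sales conserves the mean total stock.

In this paper we show that, for finitely many types of location with bounded demands (Condition 1), the losses of the entire network can be kept bounded. With a daily surplus of $\theta$ units, their least rate tends to
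$$\frac{\theta}{\exp(2\theta\Delta/\sigma^2)-1},$$
read as $\sigma^2/(2\Delta)$ when $\theta=0$. This is the loss rate of a single Brownian store of capacity $J\Delta$. The usable capacity $\Delta$ is the largest mean shortfall which a location can sustain without risking a lost sale. In the simplest case it is about half the physical capacity, and in general it is not attained by a monotone policy.

Several ingredients have precedents. The degeneracy of time-average resource use is familiar from queueing control; see Veatch and Wein [16], Ansell *et al.* [1] and Niño-Mora [13]. The index of Section 3 is a marginal productivity index in the sense of [13], and indices are combined with hedging points in [16]. Reiman *et al.* [15] and Markowitz *et al.* [12] approximate systems with a fixed number of items by separating the slow motion of total inventory from the fast motion of its composition. A bounded surplus resembles the many-server regime of Atar [3]. The limiting control problem is classical [6], [7], and the device of following a simulated unconstrained system appears in Hong *et al.* [8]. Our contribution is to prove that a growing network with indivisible deliveries reduces to such a control problem, with the optimum taken over all admissible policies, and to identify its data.

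Section 2 describes the model and Section 3 studies one location. In Section 4 we obtain the least rate of lost sales and, for large penalties, the optimal cost. In Section 5 we show that policies which never replenish early lose at least order $\sqrt J$ sales per day when $\theta=O(\sqrt J)$. For large penalties these include the greedy index heuristics of [5]. The same bound holds for every policy if each delivery also consumes a fixed amount of the resource.

## 2. The model and its conservation law

We use the model of [5, Section 4], with the state measured downwards from full stock.

(i) There are $J$ locations, of which $\alpha_iJ$ are of type $i$. The finitely many proportions $\alpha_i>0$ are fixed. We omit the type from the notation where possible.

(ii) A location holds at most $N\ge1$ items and accepts at most $M\ge1$ backorders. Its *capacity* is $H=M+N$, and its state on day $t$ is its *deficit* $X_j(t)\in\{0,\dots,H\}$. After the day's action the deficit is $Y_j(t)$, which is $0$ if the location is replenished (active) and $X_j(t)$ otherwise (passive). Without loss, a location with deficit $0$ is passive. Then
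$$X_j(t+1)=\min\{Y_j(t)+D_j(t+1),H\},$$
and any demand in excess is lost. Demands are independent over locations and days, with laws depending only on type.

(iii) A replenishment in state $x$ consumes $x$ units of stock. At most $R$ units may be consumed each day, where
$$R=\lambda J+\theta$$
is an integer and $\lambda=\sum_i\alpha_i\mathbb E D_i$. We write $\sigma^2=\sum_i\alpha_i\operatorname{var}D_i$, where $D_i$ is a demand of type $i$. The surplus $\theta$ may depend on $J$ and is always $o(J)$.

(iv) A replenishment in state $x$ costs $K+Cx$, a backorder costs $b\ge0$, and a lost sale costs $l$.

(v) Policies may be randomised and history dependent, and are judged by long-run averages.

**Condition 1.** *For each type, demand has support $\{0,\dots,d\}$, where $1\le d<H$.*

**Condition 2.** *For each type $K>bN$, and the net penalty $\ell=l-b-C$ is positive and common to all types.*

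We assume Condition 1 throughout, and Condition 2 wherever costs are concerned. The inequalities in Condition 2 are the hypotheses of [5, Theorem 5]. Condition 1 departs from [5], where demand is unbounded. In that case every location loses sales at a positive rate whatever the supply.

Write $L$ for the network's rate of lost sales. A replenishment in state $x$ clears $x-\min(x,N)$ backorders, and in the long run deliveries equal demand less lost sales. Hence, apart from a constant which we discard, the cost rate is $G+\ell L$, where $G$ is the rate of cost when a replenishment in state $x$ is charged
$$k(x)=K-b\min(x,N).$$
The function $k$ is positive, nonincreasing and convex. We write $L^{\rm opt}$ for the minimum of $L$ and $C^{\rm opt}$ for the minimum of $G+\ell L$.

Each minimum is attained by a stationary policy [14, Theorem 9.1.8]. Every policy that we analyse makes the system, together with a finite memory, a finite Markov chain. Its long-run averages from any initial state are therefore expectations under some stationary law. We always work with such a stationary version, indexed by $t\in\mathbb Z$, and our estimates hold for all of them. The history up to and including the actions on day $t$ is $\mathcal F_t$. The letters $c$ and $B$ denote positive constants which may change from line to line but do not depend on $J$, $\theta$ or $\ell$.

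Let $Z(t)=\sum_jY_j(t)$ and $\xi(t)=\sum_jD_j(t)-R$. Let $L(t)$ be the part of the demand $\sum_jD_j(t)$ which is lost, and let $U(t)$ be the supply left unused on day $t$. Conservation of stock gives
$$Z(t)=Z(t-1)+\xi(t)-L(t)+U(t),\qquad \mathbb EU(t)=L+\theta. \tag{1}$$
The variable $\xi(t)$ is independent of $\mathcal F_{t-1}$, with mean $-\theta$ and variance $\sigma^2J$.

## 3. Early replenishment at a single location

**Definition 1.** Put $n=H-d\ge1$. A state $x$ is *safe* if $x\le n$. A location is *early* if it is active in a safe state, and *late* if it is passive in an unsafe state. A *rule* $\rho$ is a stationary deterministic policy for one location which is never late. The *monotone rule* $[x]$, $0\le x\le n$, is passive exactly on $\{0,\dots,x\}$.

Let $\mathrm{Early}(t)$ and $\mathrm{Late}(t)$ count the early and the late locations. Let $p_*$ be the least positive probability in any of the demand laws. A late location loses a sale if its next demand is $d$, so
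$$L\ge p_*\,\mathbb E\,\mathrm{Late}(t). \tag{2}$$

Under any rule, state $0$ can be reached from every state in exactly $n+2$ steps: take unit demands until a replenishment and zero demands afterwards. Each rule therefore has a unique stationary law and satisfies Doeblin's condition. Write $g(\rho)$ for its cost rate and $w(\rho)$ for its mean deficit after the action. Abbreviate $g([x])$ and $w([x])$ to $g(x)$ and $w(x)$, and define
$$g^0=\sum_i\alpha_ig_i(n_i),\qquad z_0=\sum_i\alpha_iw_i(n_i),\qquad \Delta=\sum_i\alpha_i\max_\rho w_i(\rho).$$
Note that $0<z_0\le\Delta$. Below, $S_t$ is the sum of $t$ independent demands at one location and $I$ is an indicator.

### 3.1. Optimality inequalities

In the next lemma $X'$ is the state which follows action $\mathsf a$ in state $x$.

**Lemma 1.** (i) *Let $\chi(x,\mathsf a)$ be any cost function and $\chi^*$ its least rate over all rules. There exist a function $h$ and a constant $B$ such that, for all $x$ and $\mathsf a$,*
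$$\chi(x,\mathsf a)+\mathbb Eh(X')-h(x)\ge\chi^*-B\,I(\text{late}).$$

(ii) *There exist $h$ and $B$ such that*
$$k(x)I(\text{active})+\mathbb Eh(X')-h(x)\ge g(n)\{1+I(\text{early})\}-B\,I(\text{late}).$$
*This holds for any positive nonincreasing function $k$.*

*Proof.* The decision process in which late actions are forbidden is unichain. Let $h$ solve its average cost optimality equation [14, Section 8.4], and take $B$ large enough to cover the finitely many late actions. This proves (i).

For (ii), let $\tau=\min\{t\ge0;\,x+S_t>n\}$ and $h(x)=\mathbb E\{k(x+S_\tau)-g(n)\tau\}$. In safe states $\mathbb Eh(x+D)-h(x)=g(n)$. By renewal-reward, $h(0)=0$, so under the active action the left-hand side equals $g(n)+k(x)-h(x)$. Finally, $h(x)=k(x)$ in unsafe states and $h(x)\le k(x)-g(n)$ in safe ones. ∎

Summing (ii) over locations, taking expectations and using (2), we find that every policy satisfies
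$$G\ge Jg^0+c\,\mathbb E\,\mathrm{Early}(t)-BL. \tag{3}$$

**Remark 1.** Inequality (3) does not use the resource constraint, and its analogue holds for a single location. Hence, for all $\ell$ above some $\ell_0$, rule $[n]$ is the unique optimal stationary policy when the resource is free. No safe state then has a positive Whittle index, so the greedy and weighted greedy index heuristics of [5, Remark 4] are never early. Moreover, all rules consume stock at the same rate. For $\ell>\ell_0$ and $\theta\ge0$, the Lagrangian lower bound is therefore $Jg^0$, and it predicts no lost sales at all.

### 3.2. The cost of a given mean deficit and the related indices

For type $i$, let $f_i$ be the lower convex envelope of the points $(w_i(\rho),\,g_i(\rho)-g_i(n_i))$. Define
$$f(z)=\min\Big\{\sum_i\alpha_if_i(z_i);\ \sum_i\alpha_iz_i=z\Big\},\qquad 0\le z\le\Delta,$$
and put $f=\infty$ elsewhere. This function is convex and piecewise linear. Its graph consists of the segments of the $f_i$, scaled by $\alpha_i$ and arranged in order of slope.

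The part of $f$ to the left of $z_0$ is explicit. Put $u(y)=\sum_{t\ge0}\mathbb P(S_t=y)$, $m(x)=\sum_{y\le x}u(y)$ and $\tilde k(y)=k(y)-\mathbb Ek(y+D)$. The function $\tilde k$ is nonnegative and nonincreasing.

**Proposition 1.** (i) *The function $f$ is nonnegative and vanishes only at $z_0$.*

(ii) *The index*
$$\nu(x)=\frac{K-\sum_{y<x}u(y)\{\tilde k(y)-\tilde k(x)\}}{\sum_{y<x}u(y)(x-y)},\qquad 1\le x\le n,$$
*is positive and strictly decreasing. On $[0,w(n)]$ the envelope $f_i$ interpolates the monotone rules, with slope $-\nu(x)$ between $w(x-1)$ and $w(x)$.*

*Proof.* A rule other than $[n]$ visits its smallest active state, which is safe, with positive frequency. By Lemma 1(ii) it costs more than $g(n)$. This gives (i).

For (ii), renewal-reward yields
$$m(x)g(x)=K-\sum_{y\le x}u(y)\tilde k(y),\qquad m(x)w(x)=\sum_{y\le x}yu(y).$$
It follows that
$$\frac{g(x-1)-g(x)}{w(x)-w(x-1)}=\frac{g(x-1)+\tilde k(x)}{x-w(x-1)}=\nu(x),$$
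and the middle expression is positive. In the definition of $\nu$, the numerator is nonincreasing and the denominator is strictly increasing. So $\nu$ is strictly decreasing.

It remains to show that, for each charge $\eta\ge0$, a monotone rule minimises $g(\rho)+\eta w(\rho)$. Let $e$ be the minimum. A rule with cycle length $\tau$ attains it exactly when it minimises
$$K+\mathbb E\sum_{t<\tau}\{\eta S_t-\tilde k(S_t)-e\},$$
whose least value is zero. The summand is nondecreasing in $S_t$. The sum is thus minimised on every path by stopping at the first positive state which is unsafe or has a positive summand. This is a monotone rule. ∎

Thus, when deficit is charged at rate $\eta\ge0$, it is optimal to replenish early in the states for which $\nu(x)<\eta$. We write
$$\nu_-=-f'(z_0-)=\min_i\nu_i(n_i),\qquad \nu_+=f'(z_0+),$$
where $\nu_+=\infty$ if $z_0=\Delta$.

**Remark 2.** Replenishing as late as possible need not maximise the mean deficit. Under rule $[n]$ with reward $y-w(n)$, continuing from a safe state $x$ has relative value $m(n-x)\{x+w(n-x)-w(n)\}$, while replenishing has value $0$. By policy improvement, $[n]$ maximises $w$ if and only if $x-w(x)\le n-w(n)$ for all $x\le n$. This fails for $n=d=3$ when $\mathbb P(D=3)$ is close to $1$, because $w(2)$ is then close to $0$ and $w(3)$ is close to $3/2$. Since $w(x)$ is increasing, only nonmonotone rules attain $\Delta$ in that case.

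### 3.3. Slowly changing rules keep the network near equilibrium

We use the sub-Gaussian norm $\|\zeta\|_*=\sup_{p\ge1}p^{-1/2}(\mathbb E|\zeta|^p)^{1/p}$. By Hoeffding's inequality, a sum of at most $J$ conditionally independent, centred and uniformly bounded variables has norm at most $B\sqrt J$. Conversely, $\|\zeta\|_*\le B\sqrt J$ implies that $\mathbb P(|\zeta|>y)\le2e^{-cy^2/J}$.

Suppose that each location $j$ in a fixed set $\mathcal J$ carries an $\mathcal F_t$-measurable *label* $\rho_j(t)$, which is a rule for its type. Let $\mathrm{Dev}(t)$ be the number of these locations whose label changes on day $t$, plus the number which disobeyed their label on day $t-1$.

**Lemma 2.** *Let $\chi(\rho,x)$ be a fixed function, and let $\bar\chi(\rho)$ be its mean under the stationary law of $\rho$. Then*
$$\Big|\sum_{j\in\mathcal J}\{\chi(\rho_j(t),X_j(t))-\bar\chi(\rho_j(t))\}\Big|\le B\sum_{v\ge0}(1-c)^v\,\mathrm{Dev}(t-v)+\zeta(t),$$
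*where $\|\zeta(t)\|_*\le B\sqrt J$.*

*Proof.* Fix a type and a rule, with transition matrix $P$ and stationary law $\pi$. Let $e_x$ be the unit row vector at $x$. Let $\delta(t)$ be the sum of $e_{X_j(t)}-\pi$ over the locations of this type which have this label on day $t$. Then
$$\delta(t)=\delta(t-1)P+\delta_1(t)+\delta_2(t).$$
Here $\delta_1(t)$ is the sum of $e_{X_j(t)}-\mathbb E\{e_{X_j(t)}\mid\mathcal F_{t-1}\}$ over the locations so labelled on day $t-1$, and $\|\delta_2(t)\|_1\le2\,\mathrm{Dev}(t)$. Each coordinate of $\delta_1(t)$ has sub-Gaussian norm at most $B\sqrt J$.

All these vectors have coordinate sum zero. On such vectors, Doeblin's condition gives $\|\delta P^v\|_1\le B(1-c)^v\|\delta\|_1$. Iterate the recursion, apply the triangle inequality for $\|\cdot\|_*$, and sum over the finitely many types and rules. ∎

## 4. A large network acts as a single store

Consider a Brownian motion with drift $-\beta$ and variance $\sigma^2$, reflected at both ends of $[a,a']$, and put $\kappa=2\beta/\sigma^2$. Its stationary law $\mu_{a,a'}$ has density proportional to $e^{-\kappa q}$. It is pushed down at $a'$ at rate $\Lambda_\beta(a'-a)$, where
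$$\Lambda_\beta(y)=\frac{\sigma^2/2}{\int_0^ye^{\kappa q}\,dq}.$$
See [6, Chapter 5]. Thus $\Lambda_\beta(y)=\beta/(e^{\kappa y}-1)$ for $\beta\ne0$, and $\Lambda_0(y)=\sigma^2/(2y)$. For a convex function $F:\mathbb R\to[0,\infty]$, define
$$v_F(a,a')=\int F\,d\mu_{a,a'}+\Lambda_\beta(a'-a),\qquad V_\beta(F)=\inf_{a<a'}v_F(a,a').$$
We can now state the main results.

**Theorem 1.** *Assume Condition 1 and let $J\to\infty$.*

(i) *If $\theta\to\theta_0\in\mathbb R$ then $L^{\rm opt}\to\Lambda_{\theta_0}(\Delta)$.*

(ii) *If $\theta\to\infty$ and $\theta=o(J)$ then $\log L^{\rm opt}\sim-2\theta\Delta/\sigma^2$.*

For $\gamma>0$, put $F_\gamma(q)=f(z_0+\gamma q)/\gamma$. Let $F_0(q)$ equal $\nu_-|q|$ for $q\le0$ and $\nu_+q$ for $q>0$.

**Theorem 2.** *Assume Conditions 1 and 2. Let $J\to\infty$ and $\ell\to\infty$, with $\sqrt{\ell/J}\to\gamma\in[0,\infty)$ and $\theta\sqrt{\ell/J}\to\beta\in\mathbb R$. Then*
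$$C^{\rm opt}=Jg^0+\{V_\beta(F_\gamma)+o(1)\}\sqrt{\ell J}.$$
*In particular, if $\beta=\gamma=0$ then*
$$C^{\rm opt}-Jg^0\sim\sigma\sqrt{\bar\nu\,\ell J},\qquad\text{where }\ \bar\nu=(\nu_-^{-1}+\nu_+^{-1})^{-1}.$$

The penalty may grow arbitrarily slowly in Theorem 2. We first construct the policies which give the upper bounds in both theorems. We then prove Theorem 2, and finally Theorem 1.

### 4.1. An admissible policy based on a reflected random walk

The policy has integer parameters $r$ and $z_-<z_+$. Among the locations of type 1, set aside $r$ *trim* locations and $r$ *change* locations. All others are *main* locations. The trim locations will correct the fluctuations of the main ones. The change locations will use up the last few units of supply, which matters because a single unit of surplus alters the limit in Theorem 1(i).

We need a sequence of assignments of rules to locations. Start each location at the left-hand vertex of its envelope $f_i$. Take the segments of all the envelopes in order of slope, and for each segment move the locations of that type across it one at a time. Each step raises the total mean deficit by an amount between $c$ and $B$. An assignment with total mean deficit $z$ has total cost rate $Jg^0+Jf(z/J)$.

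Now ignore the $2r$ locations set aside, which changes both totals by at most $Br$. For $0\le z\le J\Delta-Br$, let $\rho_j[z]$ be the last assignment in which the main locations have total mean deficit at most $z$. Since $f$ is Lipschitz on $[0,\Delta]$,
$$\Big|\sum_{\rm main}w(\rho_j[z])-z\Big|\le B,\qquad \sum_{\rm main}g(\rho_j[z])\le Jg^0+Jf(z/J)+Br. \tag{4}$$
The assignments at $z$ and $z'$ differ at no more than $B(1+|z-z'|)$ main locations.

The controller maintains a *plan*, which is a simulated copy of the network with the same initial state and demands but no resource constraint. If lost demand is unobserved, it is sampled from its conditional law. Put $\epsilon_0=p_*/4$.

**Algorithm 1.** On each day $t$, proceed as follows.

*Step 1.* Let the *target* $T(t)$ be the point of $[z_-,z_+]$ nearest to $T(t-1)+\xi(t)$, starting from $z_-$. With $\hat L(t)$ the overshoot above $z_+$ and $\hat U(t)$ the undershoot below $z_-$, we have
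$$T(t)=T(t-1)+\xi(t)-\hat L(t)+\hat U(t),\qquad\mathbb E\hat U=\mathbb E\hat L+\theta. \tag{5}$$

*Step 2.* In the plan, let each main location follow $\rho_j[T(t)-\epsilon_0r]$ and refill every change location. Refill every trim location, except for some of those with deficit $1$. Choose the number of exceptions to bring the planned total deficit as near to $T(t)$ as possible.

*Step 3.* In the real network, the *candidates* are the change locations and the locations replenished in Step 2. First serve the change locations with deficit at least $2$. Next serve the main and trim candidates in a fixed order, stopping if one does not fit. Last, serve change locations with deficit $1$ while supply remains.

**Proposition 2.** *There is a constant $B_0$ with the following property. If*
$$B_0(\sqrt J+|\theta|)\le r\le J/B_0\quad\text{and}\quad r\le z_-<z_+\le J\Delta-B_0r,$$
*then Algorithm 1 is admissible and*
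$$G\le Jg^0+J\,\mathbb Ef(T/J)+Br,\qquad L\le\mathbb E\hat L+B\sqrt J\,e^{-cr^2/J}.$$

*Proof.* We treat the plan first. It is never late, so it loses no sales. Label its main locations by the rules which they follow. Since $|T(t)-T(t-1)|\le|\xi(t)|$, we have $\mathrm{Dev}(t)\le B(1+|\xi(t)|)$.

Write the planned total deficit of the main locations, after the action, as $T(t)-\epsilon_0r+\phi(t)$. Lemma 2 and (4) give
$$|\phi(t)|\le B(1+|\theta|)+\zeta'(t),\qquad\|\zeta'(t)\|_*\le B\sqrt J.$$
For large $B_0$, the first term is at most $\epsilon_0r/2$. Applied to the replenishment costs, Lemma 2 and (4) show that the cost rate of the plan is at most $Jg^0+J\,\mathbb Ef(T/J)+Br$.

A trim location has planned deficit $0$ or $1$ after each action. Given the past, these locations therefore have deficit $1$ on the next day independently, each with probability at least $p_*$. So at least $2\epsilon_0r$ of them do, except on an event of probability at most $e^{-cr}$. The number of exceptions required in Step 2 is the integer $\epsilon_0r-\phi(t)$. Let $e(t)$ be the distance between the planned total deficit and $T(t)$. Then
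$$\mathbb Ee(t)\le\mathbb E(|\phi(t)|-\epsilon_0r)^++re^{-cr}\le B\sqrt J\,e^{-cr^2/J}.$$
Let $A(t)$ be the stock used by the plan. Conservation of stock and (5) give
$$\mathbb EA(t)=\lambda J,\qquad (A(t)-R)^+\le\hat L(t)+e(t-1)+e(t). \tag{6}$$

We turn to the real network. Let $\bar H$ be the largest capacity. For large $B_0$ we have $r\bar H\le R$, so the first part of Step 3 is always feasible and the policy is admissible. Every candidate has planned deficit zero after the action. By induction, each real deficit is at least the corresponding planned deficit.

Outside the change group, every real replenishment is therefore also a planned one, made at a deficit which is no smaller. Since $k$ is positive and nonincreasing, the real cost exceeds the planned cost by at most $Br$. This proves the bound on $G$.

The real deficits of the candidates sum to at least $A(t)$. If all main and trim candidates fit, then $U(t)\le(R-A(t))^+$. Otherwise fewer than $\bar H$ units remain, and they are used up provided that at least $\bar H$ change locations have deficit $1$. Change locations have real deficit $0$ or $1$ after each action, so this proviso fails with probability at most $Be^{-cr}$. Hence, by (1) and the first part of (6),
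$$L=\mathbb EU-\theta\le\mathbb E(R-A)^+-\theta+Be^{-cr}=\mathbb E(A-R)^++Be^{-cr}.$$
The second part of (6) completes the proof. ∎

### 4.2. The optimal cost

Put $s=\sqrt{\ell J}$ and $F=F_\gamma$. Under the hypotheses of Theorem 2,
$$\sqrt J/s\to0,\qquad s/J\to\gamma,\qquad\theta s/J\to\beta,\qquad \ell L/s=(s/J)L.$$
Let $\varphi$ be bounded, with a bounded Lipschitz derivative, and let $\psi$ be an antiderivative of $\varphi$. Since $\mathbb E|\xi|^3=O(J^{3/2})$, Taylor's theorem gives, uniformly in $q$,
$$\frac{s^2}{J}\,\mathbb E\{\psi(q+\xi/s)-\psi(q)\}=\frac{\sigma^2}{2}\varphi'(q)-\beta\varphi(q)+o(1). \tag{7}$$

For $Q$ larger than the absolute value of every slope of $f$, let $f^Q$ extend $f$ from $[0,\Delta]$ to $\mathbb R$ with slopes $-Q$ and $Q$. Define $F^Q$ in the same way from the interval on which $F$ is finite, which we call the domain of $F$. The lower bound requires the following lemma.

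**Lemma 3.** *For every $\epsilon>0$ there exist $Q$ and a smooth function $\varphi:\mathbb R\to[0,1]$, with bounded derivatives, such that*
$$\frac{\sigma^2}{2}\varphi'-\beta\varphi+F^Q\ge V_\beta(F)-\epsilon\quad\text{on }\mathbb R.$$

*Proof.* Write $V^Q=V_\beta(F^Q)$ and define
$$\varphi_0(q)=\frac2{\sigma^2}\sup_{a\le q}\int_a^q\{V^Q-F^Q(y)\}e^{\kappa(q-y)}\,dy.$$
The choice $a=q$ shows that $\varphi_0\ge0$. The inequality $V^Q\le v_{F^Q}(a,q)$ shows that $\varphi_0\le1$. With $\Gamma(q)=\int_0^q\{V^Q-F^Q(y)\}e^{-\kappa y}dy$, we have
$$\tfrac12\sigma^2e^{-\kappa q}\varphi_0(q)=\Gamma(q)-\inf_{a\le q}\Gamma(a).$$
The infimum is locally Lipschitz and nonincreasing in $q$. Hence $\frac12\sigma^2\varphi_0'-\beta\varphi_0\ge V^Q-F^Q$ almost everywhere. Since $F^Q$ is Lipschitz, convolution with a narrow smooth kernel gives a function $\varphi$ of the required kind with $\frac12\sigma^2\varphi'-\beta\varphi+F^Q\ge V^Q-\epsilon/2$.

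It remains to show that $\liminf_{Q\to\infty}V^Q\ge V_\beta(F)$. Choose $[a,a']$, depending on $Q$, so that $v_{F^Q}(a,a')\le V^Q+1/Q$. These values are bounded, since $F^Q\le F$. As $\Lambda_\beta(0+)=\infty$, we have $a'-a\ge c$, and the density of $\mu=\mu_{a,a'}$ is bounded above.

By Proposition 1(i), $F^Q(q)\ge c|q|$, so half the mass of $\mu$ lies in a fixed bounded interval. Its density is therefore at least $ce^{-|\kappa q|}$ on $[a,a']$. The mean distance from the domain of $F$ under $\mu$ is $O(1/Q)$. By the upper bound on the density, the mass outside that domain tends to zero. By the lower bound, so does the length of the part of $[a,a']$ outside it. Deleting this part increases $v_{F^Q}$ by at most $o(1)$ and leaves an interval on which $F^Q=F$. ∎

*Proof of Theorem 2.* We establish the two bounds in turn.

*Upper bound.* Fix $a<a'$ in the interior of the domain of $F$, and write $v=v_F(a,a')$. Use Algorithm 1 with
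$$r=\lceil\ell^{1/4}\sqrt J\rceil,\qquad z_-=\lceil Jz_0+sa\rceil,\qquad z_+=\lfloor Jz_0+sa'\rfloor.$$
Then $\sqrt J+|\theta|=o(r)$ and $r=o(s)$, so Proposition 2 applies for large $J$. Its error in $L$ is $O(\sqrt Je^{-c\sqrt\ell})=o(J/s)$. With $q(t)=(T(t)-Jz_0)/s\in[a,a']$, we obtain
$$\frac{G+\ell L-Jg^0}{s}\le\mathbb EF(q(0))+\frac sJ\,\mathbb E\hat L+o(1). \tag{8}$$

On $[a,a']$ put $\varphi(q)=(2/\sigma^2)\int_a^q\{v-F(y)\}e^{\kappa(q-y)}dy$. Then
$$\varphi(a)=0,\qquad\varphi(a')=1,\qquad\tfrac12\sigma^2\varphi'-\beta\varphi=v-F.$$
Extend $\varphi$ to $\mathbb R$ so that (7) applies. Since $\hat L+\hat U\le|\xi|$, the boundary values of $\varphi$ give
$$\big|\psi(q(0)+\xi/s)-\psi(q(1))-\hat L/s\big|\le B(\hat L+\hat U)(1+|\xi|)/s^2,$$
where $\xi$, $\hat L$ and $\hat U$ refer to day $1$. Splitting at $|\xi|=r$, and using (5) and Hoeffding's inequality,
$$\mathbb E\{(\hat L+\hat U)(1+|\xi|)\}\le(1+r)(2\mathbb E\hat L+\theta)+o(J)=o(s)\,\mathbb E\hat L+o(J).$$
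Stationarity and (7) now yield
$$(1+o(1))\frac sJ\,\mathbb E\hat L=v-\mathbb EF(q(0))+o(1).$$
So the right-hand side of (8) tends to $v$. By continuity, the infimum of $v$ over interior intervals is $V_\beta(F)$.

*Lower bound.* Take an optimal stationary policy. The upper bound, (3) and (2) imply that
$$L=O(J/s),\qquad\mathbb E\,\mathrm{Late}(t)=O(J/s),\qquad\mathbb E\,\mathrm{Early}(t)=O(s). \tag{9}$$
By (1), it follows that $\mathbb E|Z(1)-Z(0)|=O(\sqrt J)$.

Fix $\epsilon$, take $Q$ and $\varphi$ from Lemma 3, and now put $q(t)=(Z(t)-Jz_0)/s$. Because $0\le\varphi\le1$, (1) gives $\psi(q(1))\ge\psi(q(0)+\xi(1)/s)-L(1)/s$. Stationarity, (7) and Lemma 3 then show that
$$(s/J)L\ge V_\beta(F)-\epsilon-\mathbb EF^Q(q(0))-o(1). \tag{10}$$

We next bound $G$. Let $\mathcal H$ be the finite set consisting of $\pm Q$ and the negatives of the slopes of $f$. With $\hat f(\eta)=\min_z\{f(z)+\eta z\}$, we have
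$$f^Q(z)=\max_{\eta\in\mathcal H}\{\hat f(\eta)-\eta z\}.$$
For $\eta\in\mathcal H$, apply Lemma 1(i) to the replenishment cost plus $\eta$ times the deficit after the action. Let $\Psi_\eta(t)$ be the sum over locations of the resulting functions $h(X_j(t))$, and let $G(t)$ be the replenishment cost on day $t$. Then
$$G(t)-Jg^0+B\,\mathrm{Late}(t)\ge J\hat f(\eta)-\eta Z(t)+\Psi_\eta(t)-\mathbb E\{\Psi_\eta(t+1)\mid\mathcal F_t\}.$$
Choose $\eta$ to attain the maximum in $f^Q(Z(0)/J)$. This choice is $\mathcal F_0$-measurable. Averaging over $0\le t<t_0$ and taking expectations gives
$$G-Jg^0+B\,\mathbb E\,\mathrm{Late}(0)\ge J\,\mathbb Ef^Q(Z(0)/J)-Bt_0\sqrt J-\frac1{t_0}\sum_{\eta\in\mathcal H}\mathbb E|\Psi_\eta(t_0)-\Psi_\eta(0)|.$$

Apply Lemma 2 with every label equal to $[n]$, so that $\mathrm{Dev}(t)=\mathrm{Early}(t-1)+\mathrm{Late}(t-1)$. By (9), each $\Psi_\eta(t)$ is within $O(s)$ of a constant in mean. The last term above is therefore $O(s/t_0)$, uniformly in $t_0$. Let $t_0\to\infty$ with $t_0\sqrt J=o(s)$. We obtain
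$$\frac{G-Jg^0}{s}\ge\frac Js\,\mathbb Ef^Q\Big(z_0+\frac sJq(0)\Big)-o(1)\ge\mathbb EF^Q(q(0))-o(1). \tag{11}$$
If $\gamma>0$, the second inequality holds because $q(0)$ is bounded and $s/J\to\gamma$. If $\gamma=0$, it holds by convexity, since $F^Q$ is then the directional derivative of $f^Q$ at $z_0$. Adding (10) and (11), and letting $\epsilon\to0$, proves the lower bound.

Finally, let $\beta=\gamma=0$. The least integral of $F_0$ over an interval of length $y$ is $\bar\nu y^2/2$. Hence $V_0(F_0)=\min_y\{\bar\nu y/2+\sigma^2/(2y)\}=\sigma\sqrt{\bar\nu}$. ∎

### 4.3. The least rate of lost sales

*Proof of Theorem 1.* (i) Choose any costs satisfying Condition 2 with $\ell=\gamma^2J$. Theorem 2 applies with $\beta=\gamma\theta_0$. The domain of $F_\gamma$ has length $\Delta/\gamma$, and $0\le F_\gamma\le B/\gamma$ on it. Since $\Lambda_\beta$ is decreasing and $\Lambda_\beta(\Delta/\gamma)=\gamma\Lambda_{\theta_0}(\Delta)$,
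$$\lim_{J\to\infty}\frac{C^{\rm opt}-Jg^0}{\ell}=\frac{V_\beta(F_\gamma)}{\gamma}=\Lambda_{\theta_0}(\Delta)+O(\gamma^{-2}).$$
Also $\ell L^{\rm opt}\le C^{\rm opt}\le\ell L^{\rm opt}+BJ$. Letting $\gamma\to\infty$ proves (i).

(ii) Fix a small $\epsilon>0$ and put $\kappa_\pm=2(1\pm\epsilon)\theta/(\sigma^2J)$, which tends to zero. Since $\log\mathbb Ee^{y\xi}=-y\theta+\frac12J\sigma^2y^2(1+O(y))$, for large $J$ we have
$$\mathbb Ee^{\kappa_-\xi}\le1\le\mathbb Ee^{\kappa_+\xi}. \tag{12}$$

For the upper bound, use Algorithm 1 with $r=z_-=\lceil\epsilon J\rceil$ and $z_+=\lfloor J\Delta-B_0r\rfloor$. From (5),
$$e^{\kappa_-(T(0)+\xi(1))}-e^{\kappa_-T(1)}\ge\kappa_-e^{\kappa_-z_+}\hat L(1)-\kappa_-e^{\kappa_-z_-}\hat U(1).$$
By (12), the left-hand side has nonpositive mean. Since $\mathbb E\hat U=\mathbb E\hat L+\theta$, Proposition 2 gives
$$L^{\rm opt}\le\frac{\theta}{e^{\kappa_-(z_+-z_-)}-1}+B\sqrt Je^{-c\epsilon^2J}.$$
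As $\theta=o(J)$ and $\epsilon$ is arbitrary, $\limsup\theta^{-1}\log L^{\rm opt}\le-2\Delta/\sigma^2$.

For the lower bound, take any stationary policy, and allow constants to depend on $\epsilon$. We first show that
$$\mathbb P\{Z(0)>(\Delta+\epsilon)J\}\le BL/J. \tag{13}$$
Lemma 1(i), applied to the negative of the deficit after the action, gives
$$\sum_{t<t_0}\mathbb E\{Z(t)-J\Delta\mid\mathcal F_0\}\le B_1J+B_1\sum_{t<t_0}\mathbb E\{\mathrm{Late}(t)\mid\mathcal F_0\},$$
where the sums start at $t=0$ and $B_1$ does not depend on $t_0$. By (1), for $0\le t<t_0$,
$$\mathbb E\{Z(t)\mid\mathcal F_0\}\ge Z(0)-t_0\theta-\sum_{v=1}^{t_0}\mathbb E\{L(v)\mid\mathcal F_0\}.$$
Fix $t_0$ with $t_0\epsilon\ge B_1+2$. For large $J$ we have $t_0^2\theta\le J$, so on the event in (13),
$$J\le B_1\sum_{t<t_0}\mathbb E\{\mathrm{Late}(t)\mid\mathcal F_0\}+t_0\sum_{v=1}^{t_0}\mathbb E\{L(v)\mid\mathcal F_0\}.$$
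Markov's inequality and (2) give (13).

Now let $\psi$ be a convex function with $\psi'(z)=e^{\kappa_+\bar z}$, where $\bar z$ is the point of $[-\epsilon J,(\Delta+2\epsilon)J]$ nearest to $z$. Write $\psi'_{\min}$ and $\psi'_{\max}$ for its extreme slopes. By (1),
$$\psi(Z(1))-\psi(Z(0)+\xi(1))\ge\psi'_{\min}U(1)-\psi'_{\max}L(1).$$

Suppose that $0\le z\le(\Delta+\epsilon)J$. The increment $\psi(z+\xi)-\psi(z)$ equals that of $e^{\kappa_+z}/\kappa_+$ unless $|\xi|>\epsilon J$. This exception has probability at most $2e^{-cJ}$, and the discrepancy is at most $BJe^{B\theta}=e^{o(J)}$. By (12), the mean increment is therefore at least $-e^{-cJ}$ for large $J$. For larger $z$, it is at least $-\theta\psi'_{\max}$ by Jensen's inequality.

Stationarity, (13) and $\mathbb EU\ge\theta$ now give
$$0\ge\theta\psi'_{\min}-\psi'_{\max}L(1+B\theta/J)-e^{-cJ}.$$
Thus $L\ge\frac12\theta\exp\{-\kappa_+(\Delta+3\epsilon)J\}$ for large $J$. Letting $\epsilon\to0$ completes the proof. ∎

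## 5. Bounded losses require early replenishment and a conserved resource

Theorem 1 depends both on the policy and on the nature of the resource. To see the latter, consider the affine requirement $R_1+x$ of [5, Equation (33)], with $R_1>0$. Rule $[n]$ replenishes at rate $1/m(n)$, and by Lemma 1(ii) with $k\equiv1$ no rule replenishes less often. In this case the surplus $\theta$ is therefore defined by
$$R=J\Big(\lambda+R_1\sum_i\frac{\alpha_i}{m_i(n_i)}\Big)+\theta. \tag{14}$$

**Theorem 3.** *Assume Condition 1 and let $\theta=o(J)$. For large $J$, the bound*
$$L\ge c\sqrt J\exp(-B\theta^2/J)$$
*holds*

(i) *for every admissible stationary policy which is never early, in the model of Section 2;*

(ii) *for every admissible stationary policy, if a replenishment consumes $R_1+x$ with fixed $R_1>0$ and $R$ is given by (14).*

*Proof.* We use Kolmogorov's converse exponential inequality [11, Lemma 8.1] in the following form. There are absolute constants $B_*,c_*>0$ such that a sum $S$ of independent centred variables, bounded in absolute value by $a$ and of total variance $v^2$, satisfies $\mathbb P(S>y)\ge e^{-y^2/v^2}$ whenever $B_*v\le y\le c_*v^2/a$.

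We may suppose that $L\le\sqrt J$. Put $y=|\theta|+\sqrt J$. Let $A(t)$ now denote the resource needed to replenish all unsafe locations on day $t$. Admissibility implies that
$$(A(t)-R)^+\le B\,\mathrm{Late}(t),\qquad(R-A(t))^+\le U(t)+B\,\mathrm{Early}(t). \tag{15}$$

In case (i), $\mathrm{Early}(t)=0$ and $\mathbb EU=L+\theta$. In case (ii), mean consumption is $\lambda J-L$ plus $R_1$ times the rate of replenishment. Inequality (3) with $k\equiv1$ then gives $\mathbb EU+c\,\mathbb E\,\mathrm{Early}(t)\le\theta+BL$. In both cases $\mathbb E(R-A(t))^+\le By$.

By Markov's inequality and (2), there is an event in $\mathcal F_0$, of probability at least $\frac12$, on which
$$\mathbb E\{A(1)\mid\mathcal F_0\}\ge R-By\quad\text{and}\quad\mathrm{Late}(0)\le B\sqrt J.$$
Only locations with $Y_j(0)>n-d$ can contribute to $A(1)$. On this event, therefore, at least $cJ$ locations have $n-d<Y_j(0)\le n$. Each of them contributes $0$ if its demand is $0$, and at least $1$ if its demand is $d$. The conditional variance of $A(1)$ thus lies between $cJ$ and $BJ$.

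Since $\sqrt J\le y=o(J)$, Kolmogorov's inequality applies at a sufficiently large multiple of $y$. It shows that $\mathbb P\{A(1)\ge R+y\}\ge\frac12e^{-By^2/J}$. The result follows from (2) and the first inequality in (15). ∎

By Remark 1, when $\ell>\ell_0$ the greedy index heuristics need a surplus of order at least $\sqrt{J\log J}$ to keep the lost sales rate bounded. By Theorem 1, any positive target for that rate can be met, for all large $J$, with a surplus which does not grow with $J$. The comparison of costs is as follows.

**Corollary 1.** *Under the hypotheses of Theorem 2, the greedy and weighted greedy index heuristics cost at least $C^{\rm opt}+c\,\ell\sqrt J$ for large $J$. If also $\ell/\sqrt J\to\infty$, the ratio of their cost to $C^{\rm opt}$ tends to infinity.*

*Proof.* Here $\theta=o(\sqrt J)$. By Remark 1, (3) and Theorem 3(i), their cost is at least $Jg^0+c(\ell-B)\sqrt J$. Theorem 2 gives $C^{\rm opt}=Jg^0+O(\sqrt{\ell J})=O(J)$. ∎

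**Example 1.** (*Unit demands.*) Let all locations be identical, with demand $1$ with probability $p\in(0,1)$ and $0$ otherwise. Then $n=M+N-1$, every rule acts as a monotone one, and
$$w(x)=\frac x2,\qquad g(x)=\frac{p\,k(x+1)}{x+1},\qquad\Delta=z_0=\frac n2,\qquad\bar\nu=\frac{2p(K-bN)}{n(n+1)}.$$
Suppose that supply equals mean demand. Then $L^{\rm opt}\to p(1-p)/n$. If $\ell\to\infty$ and $\ell=o(J)$, the optimal cost exceeds the Lagrangian lower bound by
$$(1+o(1))\,p\sqrt{\frac{2(1-p)(K-bN)\,\ell J}{n(n+1)}}.$$
With $p=\frac12$, $N=20$ and $M=10$, the least loss for the whole network tends to an average of one sale per 116 days. For $\ell>\ell_0$, the daily loss of the greedy index heuristic grows without bound.

**Remark 3.** The results are asymptotic, and we make no claim about the size of network at which the limits become accurate. Unbounded demand, net penalties which differ between types, and a surplus proportional to $J$ are not covered.
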